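\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\imag}{\mathbf i}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tod}{\overset{d}{\rightarrow}}

\title{A short proof of the limit theorem for mixing detection\\ in anomalous diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K.\ Zhang and G.\ Didier studied the limit law of the Magdziarz--Weron mixing statistic for Gaussian sequences with fractional memory. We give a short proof of their theorem that needs neither the Breuer--Major theorem nor the Dobrushin--Major--Taqqu theorem. One exact covariance identity reduces the Gaussian regime to $m$-dependent sums, and the non-Gaussian regime to the sample variance. The proof works under weaker hypotheses and gives the asymptotic variances as single series. It also corrects the coefficients of the non-Gaussian limit.
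\end{abstract}

\section{Introduction}

Consider a centered stationary Gaussian sequence $Y=\{Y_k\}_{k\in\bbZ}$ with unit variance and autocovariance $\gamma$. It is \textit{mixing} exactly when $\gamma(k)\to0$. The sequences of interest here are increments of \textit{anomalous diffusions}, for which $\gamma(k)$ typically decays like $k^{\alpha-2}$, where $0<\alpha<2$ is the diffusion exponent. To detect mixing from one path $Y_0,\dots,Y_N$, Magdziarz and Weron \cite{MW} introduced the statistic
\begin{equation}\label{e:stat}
\widehat E_N(n)=\frac1{N-n+1}\sum_{k=0}^{N-n}e^{\imag(Y_{k+n}-Y_k)}
-\bigg|\frac1{N+1}\sum_{k=0}^Ne^{\imag Y_k}\bigg|^2 .
\end{equation}
Its behavior for fixed $n\ge1$ and $N\to\infty$ is the subject of the main theorem of Zhang and Didier \cite[Theorem 3.1]{ZD}. The imaginary part is asymptotically Gaussian for every $\alpha$. The real part has a Gaussian limit for $\alpha<3/2$ and a non-Gaussian one for $\alpha>3/2$.

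The proof in \cite{ZD}, the only one we know of, expands the sine and cosine in Hermite polynomials and then quotes the general limit theory for functions of Gaussian sequences. It uses the central limit theorem of Breuer and Major \cite{BM}, and the non-central limit theorem of Dobrushin and Major \cite{DM} and Taqqu \cite{T75,T79} in univariate and multivariate form. The joint normality of the two averages in \eqref{e:stat} calls in addition for a vector version of \cite{BM}, such as that of Arcones \cite{A}. Most of the work lies inside these results. Their usual proofs go through the diagram formula or the fourth moment theorem, and through the convergence of multiple integrals with respect to rescaled spectral measures (see \cite{NP,PT}).

We prove the theorem without these results, by working with the complex exponential directly. After its constant and linear parts are removed, its covariance is $e^\rho-1-\rho$, where $\rho$ is the covariance of the underlying Gaussian variables. This function maps $\ell^2$ continuously into $\ell^1$, so a single inequality replaces $Y$ by a finite moving average. For $\alpha>3/2$, the same identity shows that the fluctuations of \eqref{e:stat} are those of the sample variance, which is a Gaussian quadratic form. Table \ref{table} compares the two approaches. The non-Gaussian assertion of \cite{ZD} is not correct as printed, and we prove it in corrected form (see Remark \ref{r:correction}).

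\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
assertion & input from the general theory & input used here\\
\midrule
Gaussian limits & Breuer--Major, vector version & CLT for $m$-dependent sequences\\
non-Gaussian limit & Dobrushin--Major--Taqqu, & moment generating function\\
 & multivariate version & of a $\chi^2$ variable\\
\bottomrule
\end{tabular}
\caption{Two routes to Theorem \ref{t:main}.}\label{table}
\end{table}

The individual devices are classical; the contribution of this paper is the short route that they give for \eqref{e:stat}. The covariance identity is the standard one for Wick exponentials \cite[Chapter 3]{J}. Central limit theorems under a square integrable spectral density go back to Sun \cite{S}, and approximation by $m$-dependent Gaussian processes is the method of Malevich \cite{Mal} and Cuzick \cite{Cuz}. Discarding higher order terms under long memory is Taqqu's reduction principle \cite{T75}. The treatment of quadratic forms by traces is due to Rosenblatt \cite{R}; see \cite{LRT} for an operator formulation. The limit law of the sample variance is also known \cite{DT,H}. We prove it here, because it is the substance of the non-Gaussian case.

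Section \ref{s:background} sets up the notation and the covariance identity. Section \ref{s:main} states the theorem and compares it with \cite{ZD}, and Section \ref{s:conclusion} concludes. The textbook results that we quote are stated in Appendix \ref{s:classical}, and the proofs are in Appendix \ref{s:proofs}.

\section{Background}\label{s:background}

\subsection{Gaussian stationary sequences}

Throughout, $\gamma(0)=1$, $\gamma(k)\to0$, and $n\geq1$ is fixed. Put $Z_k=Y_{k+n}-Y_k$ and
\begin{equation}\label{e:rc}
r(k)=\bbE Z_kZ_0=2\gamma(k)-\gamma(k+n)-\gamma(k-n),\qquad
c(k)=\bbE Z_kY_0=\gamma(k+n)-\gamma(k).
\end{equation}
The variance $v=r(0)$ is positive, since $Y$ is not periodic. The statistic will be centered at
$$
\mu=\bbE\cos Z_0-|\bbE\cos Y_0|^2=e^{-v/2}-e^{-1}.
$$
In the non-Gaussian regime, the memory condition is
\begin{equation}\label{e:rv}
\gamma(k)\sim L(k)k^{-D},\quad k\to\infty,\qquad D=2-\alpha\in(0,1/2).
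\end{equation}
Here $L$ is \textit{slowly varying}: it is measurable, eventually positive, and $L(ax)/L(x)\to1$ as $x\to\infty$ for each $a>0$.

We write $M=N+1$ and $\av{U}=M^{-1}\sum_{k=0}^{M-1}U_k$. If $U$ and $V$ are jointly stationary and square integrable, and $a(k)=\bbE U_k\overline{V_0}$, then
\begin{equation}\label{e:var}
M\,\bbE\av U\overline{\av V}=\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)a(k).
\end{equation}
For $a\in\ell^1$, this is bounded in modulus by $\|a\|_{\ell^1}$ and tends to $\sum_ka(k)$.

\subsection{The complex exponential of a Gaussian variable}

For a centered Gaussian variable $U$ of any variance, define the centered remainders
$$
\psi(U)=e^{\imag U+\bbE U^2/2}-1-\imag U,\qquad
\chi(U)=\psi(U)+\tfrac12(U^2-\bbE U^2).
$$
Let $\Phi(\rho)=e^\rho-1-\rho$. All three maps act on sequences term by term.

\begin{lemma}\label{l:identity}
If $(U,V)$ is a centered Gaussian vector and $\rho=\bbE UV$, then
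\begin{equation}\label{e:identity}
\bbE\,\psi(U)\overline{\psi(V)}=\Phi(\rho),\qquad
\bbE\,\chi(U)\overline{\chi(V)}=\Phi(\rho)-\rho^2/2,
\end{equation}
and
\begin{equation}\label{e:reim}
\begin{gathered}
\bbE\,\Re\psi(U)\,\Re\psi(V)=\cosh\rho-1,\qquad
\bbE\,\Im\psi(U)\,\Im\psi(V)=\sinh\rho-\rho,\\
\bbE\,\Re\psi(U)\,\Im\psi(V)=0.
\end{gathered}
\end{equation}
Moreover, $\Phi$ is a continuous map from real $\ell^2$ to $\ell^1$.
\end{lemma}

\subsection{Hermite variables of orders one and two}

Wiener--It\^o integrals are needed only to write the non-Gaussian limit in the form used in \cite{ZD}. Let $\widehat I_1$ and $\widehat I_2$ be the single and double integrals with respect to one Hermitian Gaussian random measure $\widetilde B$ on $\bbR$, with $\bbE|\widetilde B(dx)|^2=dx$. With $\kappa=(2\Gamma(D)\cos(\pi D/2))^{-1/2}$, set
\begin{equation}\label{e:J}
J_p=\widehat I_p(F_p),\qquad
F_p(x)=\kappa^p\,\frac{e^{\imag(x_1+\dots+x_p)}-1}{\imag(x_1+\dots+x_p)}
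\prod_{j=1}^p|x_j|^{(D-1)/2},\qquad p=1,2.
\end{equation}
Both kernels are square integrable. The variable $J_1$ is Gaussian and $J_2$ has a Rosenblatt law. In the notation of \cite{ZD}, where $b_{p,H}\beta_{p,H}=\kappa^p$ for $H=1-pD/2$,
$$
J_1=\beta_{1,\alpha/2}\widehat I_1(f_{\alpha/2,1,1}),\qquad
J_2=\beta_{2,\alpha-1}\widehat I_2(f_{\alpha-1,2,1}).
$$

\section{Main results}\label{s:main}

\subsection{The asymptotic distribution of $\widehat E_N(n)$}

The Gaussian limits are described by the following series over $k\in\bbZ$:
\begin{equation}\label{e:constants}
\begin{aligned}
\sigma_{1,n}^2&=e^{-v}\sum_k\big(\cosh r(k)-1\big),&\qquad
\sigma_{2,n}^2&=e^{-v}\sum_k\big(\sinh r(k)-r(k)\big),\\
\sigma_3^2&=e^{-1}\sum_k\big(\cosh\gamma(k)-1\big),&
\tau_n&=e^{-(v+1)/2}\sum_k\big(\cosh c(k)-1\big).
\end{aligned}
\end{equation}
The first two converge absolutely if $r\in\ell^2$, and all four do if $\gamma\in\ell^2$.

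\begin{theorem}\label{t:main}
Suppose $Y$ is a centered stationary Gaussian sequence with $\gamma(0)=1$ and $\gamma(k)\to0$. Fix $n\ge1$ and let $N\to\infty$.
\begin{itemize}
\item[$(i.1)$] If $\gamma\in\ell^2$, and in particular if $\gamma(k)=O(k^{\alpha-2})$ with $0<\alpha<3/2$, then
$$
\sqrt{N+1}\,\big(\Re\widehat E_N(n)-\mu,\ \Im\widehat E_N(n)\big)
\tod\big(\sigma_{1,n}B_1+2e^{-1/2}\sigma_3B_3,\ \sigma_{2,n}B_2\big).
$$
Here $(B_1,B_2,B_3)$ is a Gaussian vector with standard normal entries, $B_2$ is independent of $(B_1,B_3)$, and $\mathrm{Corr}(B_1,B_3)=-\tau_n/(\sigma_{1,n}\sigma_3)$.

\item[$(i.2)$] If $3/2<\alpha<2$ and \eqref{e:rv} holds, then
\begin{equation}\label{e:noncentral}
\frac{(N+1)^{2-\alpha}}{L(N+1)}\big(\Re\widehat E_N(n)-\mu\big)\tod e^{-1}(J_2-J_1^2),
\end{equation}
and the limit is not Gaussian.

\item[$(ii)$] If $r\in\ell^2$, and in particular if $r(k)=O(k^{\alpha-3})$ with $0<\alpha<2$, then
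$$
\sqrt{N+1}\;\Im\widehat E_N(n)\tod\sigma_{2,n}B_2,
$$
where $B_2$ is standard normal.
\end{itemize}
\end{theorem}

\begin{example}
Suppose $\gamma(k)=Ck^{\alpha-2}+O(k^{\alpha-3})$, with $C>0$ if $\alpha>1$. This is the case for fractional Gaussian noise and for the standardized fractional Ornstein--Uhlenbeck process. Then $r(k)=O(k^{\alpha-3})$ by \eqref{e:rc}, so each part of the theorem applies in its range of $\alpha$, for every $n$.
\end{example}

The theorem follows from two propositions. The first gives all the Gaussian limits, jointly.

\begin{proposition}\label{p:clt}
Let $X$ be a centered stationary Gaussian sequence with square summable autocovariance, and put $\Delta X_k=X_{k+n}-X_k$. Then the covariance matrix of
$$
T_M=\sqrt M\,\big(\av{\psi(X)},\av{\psi(\Delta X)}\big)\in\bbC^2=\bbR^4
$$
tends to a limit $\Sigma$, and $T_M\tod\mathcal N(0,\Sigma)$.
\end{proposition}

The second gives the limit law of the sample variance.

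\begin{proposition}\label{p:variance}
Under \eqref{e:rv},
$$
\frac{\av{Y^2}-\av Y^2-1}{\gamma(M)}\tod J_2-J_1^2,
$$
and the limit has a positive third cumulant.
\end{proposition}

\subsection{Discussion: comparison with the original statement}

The next two remarks check that Theorem \ref{t:main} covers all of \cite[Theorem 3.1]{ZD}. They are not used in the proofs.

\begin{remark}[The Gaussian limits]
The constants in \cite{ZD} are double series. They are built from the Hermite coefficients of $\cos(ax)$ and $\sin(ax)$, for $a=\sqrt v$ or $a=1$, and from the correlations $r/v$, $c/\sqrt v$ and $\gamma$. By the generating function of the Hermite polynomials, the $m$-th coefficients are the real and imaginary parts of $e^{-a^2/2}(\imag a)^m/m!$. Summing over $m$ therefore gives $\sigma_{1,n}^2$, $\sigma_3^2$ and $\tau_n$ as in \eqref{e:constants}. For instance, in the notation of \cite{ZD},
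$$
\sum_{m\ge2}g_{1,n,m}\,g_{\cos,m}\,m!\,\Big(\frac{c(k)}{\sqrt v}\Big)^m
=e^{-(v+1)/2}\big(\cosh c(k)-1\big).
$$
In particular, the summability hypothesis (24) of \cite{ZD} holds automatically when $\gamma\in\ell^2$.

For the imaginary part, the series in \cite{ZD} equals $e^{-v}\sum_k\sinh r(k)$, and $r\in\ell^1$ under the hypotheses made there. This agrees with \eqref{e:constants}, because $\sum_kr(k)$ telescopes to $0$ by \eqref{e:rc}.
\end{remark}

\begin{remark}[The non-Gaussian limit]\label{r:correction}
Part $(i.2)$ differs from the printed statement in two ways, and both changes are necessary.

First, \cite[Theorem 3.1]{ZD} lists only upper bounds on $\gamma$ and $r$. White noise satisfies these bounds for every $\alpha$, and for white noise the left-hand side of \eqref{e:noncentral} tends to $0$ by $(i.1)$. So the standing assumption (7) of \cite{ZD}, which is our \eqref{e:rv}, must be counted among the hypotheses. We allow any slowly varying $L$, including that of fractional Gaussian noise.

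Second, the limit printed in \cite[(27)]{ZD} is $-\frac12e^{-1/2}J_2+e^{-1}J_1^2$. Its mean is positive, whereas the mean of $e^{-1}(J_2-J_1^2)$ is negative, so the two laws differ. When passing to the limit, the proof in \cite{ZD} drops the factor $2\,\bbE\cos Y_0=2e^{-1/2}$ on the $J_2$ term, and also the minus sign in front of the squared modulus in \eqref{e:stat}. Restoring both gives \eqref{e:noncentral}. The negative mean agrees with the exact formula
$\bbE\widehat E_N(n)-\mu=-\bbE|\av{e^{\imag Y}}-e^{-1/2}|^2$.
\end{remark}

\section{Conclusion and open problems}\label{s:conclusion}

The limit theory of $\widehat E_N(n)$ follows from the identity \eqref{e:identity}, the central limit theorem for $m$-dependent sequences, and the law of a Gaussian quadratic form. The proof also explains the regime $\alpha>3/2$. There the leading fluctuation of the statistic is $e^{-1}$ times the error of the sample variance, whatever the lag $n$ (see \eqref{e:reduction}).

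Among the questions raised in \cite{ZD}, the following are not addressed here:
\begin{itemize}
\item[$(i)$] the real part at the boundary $\alpha=3/2$, when $\gamma\notin\ell^2$;
\item[$(ii)$] lags $n$ that grow with $N$;
\item[$(iii)$] non-Gaussian observations, for which \eqref{e:identity} is not available.
\end{itemize}

\appendix
\numberwithin{equation}{section}

\section{Classical results}\label{s:classical}

Besides basic Fourier analysis, Hilbert space theory and weak convergence, the proofs use the following facts.

\begin{theorem}[Hoeffding and Robbins \cite{HR}]\label{t:mdep}
If $U$ is a real, centered, strictly stationary, $m$-dependent sequence with $\bbE|U_0|^3<\infty$, then $\sqrt M\av U\tod\mathcal N\big(0,\sum_{|k|\le m}\bbE U_kU_0\big)$.
\end{theorem}

\begin{theorem}[Curtiss \cite{Cur}]\label{t:mgf}
If moment generating functions converge to a finite limit on a neighborhood of $0$, then the corresponding laws converge weakly to the unique law whose moment generating function is that limit.
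\end{theorem}

\begin{theorem}[{\cite[Theorems 1.2.1 and 1.5.6]{BGT}}]\label{t:potter}
Let $L$ be slowly varying. Then $L(ax)/L(x)\to1$ as $x\to\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$. For each $\eta>0$ there is $x_0$ such that $L(y)/L(x)\le2(x/y)^\eta$ whenever $x_0\le y\le x$.
\end{theorem}

We also use the defining properties of $\widehat I_1$ and $\widehat I_2$ \cite[Chapter 4]{Maj}. The map $\widehat I_p$ is bounded and real-linear from $\{f\in L^2(\bbR^p):f(-x)=\overline{f(x)}\}$ to the centered real variables in $L^2(\bbP)$. The variables $\widehat I_1(f)$ are jointly Gaussian, and
\begin{equation}\label{e:ito}
\bbE\,\widehat I_1(f)\widehat I_1(g)=\int_\bbR f\overline g,\qquad
\widehat I_1(g)^2-\bbE\,\widehat I_1(g)^2=\widehat I_2(g\otimes g).
\end{equation}

\section{Proofs}\label{s:proofs}

\noindent{\sc Proof of Lemma \ref{l:identity}}: For real $s$, let
$$
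w_s(U)=e^{\imag sU+s^2\bbE U^2/2}=1+\imag sU-\tfrac12s^2(U^2-\bbE U^2)+\cdots.
$$
The Gaussian characteristic function gives $\bbE\,w_s(U)\overline{w_t(V)}=e^{st\rho}$. Gaussian variables have all moments, so this identity can be differentiated under the expectation. On both sides, subtract the Taylor polynomial of degree $1$ in $s$, do the same in $t$, and set $s=t=1$. The result is the first formula in \eqref{e:identity}. Degree $2$ gives the second.

Since $\psi(V)=\overline{\psi(-V)}$, we also have $\bbE\,\psi(U)\psi(V)=\Phi(-\rho)$. Adding this to the first formula, or subtracting it, gives \eqref{e:reim}.

Finally, $|\Phi'(x)|\le|x|e^{|x|}$. If $\|a\|_{\ell^2},\|b\|_{\ell^2}\le A$, the Cauchy--Schwarz inequality gives
$$
\|\Phi(a)-\Phi(b)\|_{\ell^1}\le e^A\sum_k\big(|a_k|+|b_k|\big)|a_k-b_k|\le2Ae^A\|a-b\|_{\ell^2}.\qquad\Box
$$

The next two lemmas are needed only for $\alpha>3/2$. We identify a kernel in $L^2([0,1]^2)$ with its integral operator, so that its norm $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

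\begin{lemma}\label{l:kernel}
Assume \eqref{e:rv}. Then
$$
K_M(s,t):=\frac{\gamma(\lfloor Ms\rfloor-\lfloor Mt\rfloor)}{\gamma(M)}\longrightarrow|s-t|^{-D}\quad\text{in }L^2([0,1]^2).
$$
If $U$ is stationary and square integrable with $\bbE U_k\overline{U_0}=O(\gamma(k)^2)$ as $k\to\infty$, then $\av U=O_\bbP(\gamma(M))$. The same holds with $o$ in place of $O$.
\end{lemma}

\begin{proof}
Fix $\delta\in(D,1/2)$. By Theorem \ref{t:potter}, there are $C$ and $k_0\geq 1$ such that $0<\gamma(k)\le C\gamma(M)(M/k)^\delta$ for $k_0\le k\le M$. For $k<k_0$, $|\gamma(k)|$ is at most a constant times $\gamma(k_0)$. Hence, with a larger $C$,
$$
|\gamma(k)|/\gamma(M)\le C\big(M/(k+1)\big)^\delta,\qquad0\le k\le M,\quad M\ge k_0.
$$
Take $k=|\lfloor Ms\rfloor-\lfloor Mt\rfloor|$ with $s\ne t$. Since $k+1\ge M|s-t|$, we get the square integrable bound $|K_M(s,t)|\le C|s-t|^{-\delta}$. Since $k/M\to|s-t|$, Theorem \ref{t:potter} gives $K_M(s,t)\to|s-t|^{-D}$. The first claim follows by dominated convergence.

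If $|\bbE U_k\overline{U_0}|\le b\,\gamma(k)^2$ for all but finitely many $k$, then \eqref{e:var} gives
$$
\bbE|\av U|^2\le b\,\gamma(M)^2\|K_M\|_2^2+O(1/M).
$$
Since $2D<1$, we have $1/M=o(\gamma(M)^2)$. This proves the other two claims.
\end{proof}

\begin{lemma}\label{l:quadratic}
For a centered Gaussian random element $W$ of real $L^2[0,1]$, put
$$
Q(W)=\int_0^1\big(W(s)^2-\bbE W(s)^2\big)\,ds-\Big(\int_0^1W(s)\,ds\Big)^2.
$$
If the covariance kernels $R_j$ of such elements $W_j$ tend to $R$ in $L^2([0,1]^2)$, then $Q(W_j)$ converges in distribution to a law that depends only on $R$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the functions with integral zero. Then
$$
Q(W_j)+\iint R_j=\|PW_j\|^2-\bbE\|PW_j\|^2.
$$
Expand $PW_j$ in an eigenbasis of its covariance operator $A_j=PR_jP$, with eigenvalues $\lambda_l$. The right-hand side becomes $\sum_l\lambda_l(\xi_l^2-1)$, with $\xi_l$ independent and standard normal. Since $\bbE e^{u\xi_l^2}=(1-2u)^{-1/2}$ for $u<1/2$,
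\begin{equation}\label{e:mgf}
\log\bbE e^{\theta Q(W_j)}=-\theta\iint R_j+\sum_{p\ge2}\frac{(2\theta)^p}{2p}\tr A_j^p
\qquad\text{if }\ 4|\theta|\sup_j\|R_j\|_2\le1.
\end{equation}
Now $A_j\to PRP$ in Hilbert--Schmidt norm, so $\tr A_j^p\to\tr(PRP)^p$ for each $p\ge2$. Also $0\le\tr A_j^p\le\|R_j\|_2^p$, so the $p$-th term of the series is at most $2^{-p}$ in modulus. Hence \eqref{e:mgf} converges to the same expression with $R$ in place of $R_j$, and Theorem \ref{t:mgf} applies.
\end{proof}

\noindent{\sc Proof of Proposition \ref{p:clt}}: All auto- and cross-covariances of $X$ and $\Delta X$ lie in $\ell^2$. So the covariance matrices converge, by \eqref{e:reim} and \eqref{e:var}.

The spectral measure of $X$ has square summable Fourier coefficients. It therefore has a density $h^2$ with respect to $dx/2\pi$ on $[-\pi,\pi]$, where $h\in L^4$ is nonnegative and even. The Fej\'er means $h_m$ of $h$ are real, even trigonometric polynomials of degree at most $m$, and $h_m\to h$ in $L^4$. Let $\xi_j$ be independent standard normal variables, and let hats denote Fourier coefficients. We realize $X$, and define $X^{(m)}$, by
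$$
X_k=\sum_{j\in\bbZ}\widehat h(j)\,\xi_{k-j},\qquad
X^{(m)}_k=\sum_{|j|\le m}\widehat{h_m}(j)\,\xi_{k-j}.
$$
Their autocovariances are $\widehat{h^2}$ and $\widehat{h_m^2}$, and both cross-covariances equal $\widehat{hh_m}$. By H\"older's inequality and Parseval's identity, $\widehat{hh_m}$ and $\widehat{h_m^2}$ tend to $\widehat{h^2}$ in $\ell^2$. So \eqref{e:var} and Lemma \ref{l:identity} give
\begin{equation}\label{e:approx}
\sup_MM\,\bbE\big|\av{\psi(X)-\psi(X^{(m)})}\big|^2
\le\big\|\Phi(\widehat{h^2})-2\Phi(\widehat{hh_m})+\Phi(\widehat{h_m^2})\big\|_{\ell^1}
\longrightarrow0,\quad m\to\infty.
\end{equation}
The same holds for $\Delta X$ and $\Delta X^{(m)}$, since taking increments multiplies $h^2$, $hh_m$ and $h_m^2$ by the bounded function $|e^{\imag nx}-1|^2$. Thus, if $T_M^{(m)}$ is the vector $T_M$ built from $X^{(m)}$,
$$
\varepsilon_m:=\sup_M\|T_M-T_M^{(m)}\|_{L^2(\bbP)}\longrightarrow0.
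$$

For a real random variable $S$, let $d(S)=|\bbE e^{\imag S}-e^{-\bbE S^2/2}|$. The functions $e^{\imag x}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so $d$ is $2$-Lipschitz on $L^2(\bbP)$. Fix $u\in\bbR^4$. The summands of $T_M^{(m)}$ are centered, stationary and $(2m+n)$-dependent, with all moments finite. By Theorem \ref{t:mdep} and \eqref{e:var}, $d(u\cdot T_M^{(m)})\to0$ as $M\to\infty$. Hence $\limsup_Md(u\cdot T_M)\le2|u|\varepsilon_m$ for every $m$. It follows that $\bbE e^{\imag u\cdot T_M}\to e^{-u^\top\Sigma u/2}$. $\Box$\\

\noindent{\sc Proof of Proposition \ref{p:variance}}: Put $K(s,t)=|s-t|^{-D}$. The random variable under study is $Q(W_M)$, where $W_M(s)=Y_{\lfloor Ms\rfloor}/\sqrt{\gamma(M)}$. The covariance kernel of $W_M$ is $K_M$, which tends to $K$ by Lemma \ref{l:kernel}. By Lemma \ref{l:quadratic}, $Q(W_M)$ converges in distribution, and its limit can be computed along any other Gaussian family whose kernels tend to $K$.

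For $\epsilon>0$, take a measurable version of the mean square continuous process
$$
V_\epsilon(s)=\widehat I_1(g_{\epsilon,s}),\qquad
g_{\epsilon,s}(x)=\kappa\,e^{\imag sx-\epsilon|x|/2}|x|^{(D-1)/2}.
$$
By \eqref{e:ito} and the Gamma integral,
$$
\bbE V_\epsilon(s)V_\epsilon(t)=2\kappa^2\,\Re\int_0^\infty e^{-(\epsilon-\imag(s-t))x}x^{D-1}\,dx
=\frac{\Re\big[(\epsilon-\imag(s-t))^{-D}\big]}{\cos(\pi D/2)}.
$$
This is bounded in modulus by $K(s,t)/\cos(\pi D/2)$, and it tends to $K(s,t)$ for $s\neq t$ as $\epsilon\downarrow0$. So it tends to $K$ in $L^2([0,1]^2)$.

The bounded linear maps $\widehat I_p$ commute with integration in $s$. By \eqref{e:ito} and \eqref{e:J},
$$
Q(V_\epsilon)=\widehat I_2\big(e^{-\epsilon(|x_1|+|x_2|)/2}F_2\big)-\widehat I_1\big(e^{-\epsilon|x|/2}F_1\big)^2.
$$
The two integrands tend to $F_2$ and $F_1$ in $L^2$, by dominated convergence. Hence $Q(V_\epsilon)\to J_2-J_1^2$ in probability, which identifies the limit.

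By \eqref{e:mgf}, the third cumulant of the limit is $8\tr(PKP)^3$. The operator $PKP$ is nonnegative, as a limit of covariance operators. It is nonzero, because its kernel differs from the unbounded function $K$ by a bounded one. So this cumulant is positive. $\Box$\\

\noindent{\sc Proof of Theorem \ref{t:main}}: Replacing the first average in \eqref{e:stat} by $\av{e^{\imag Z}}$ changes it by at most $2n/M$. The sum $M\av Z$ telescopes to $2n$ terms of the form $\pm Y_k$, so $\av Z=O_\bbP(1/M)$. Substituting $e^{\imag U}=e^{-\bbE U^2/2}(1+\imag U+\psi(U))$ in both averages, we obtain
\begin{equation}\label{e:expansion}
\widehat E_N(n)-\mu=e^{-v/2}\av{\psi(Z)}-2e^{-1}\Re\av{\psi(Y)}
-e^{-1}\big|\imag\av Y+\av{\psi(Y)}\big|^2+O_\bbP(1/M).
\end{equation}

We begin with $(i.1)$. By Proposition \ref{p:clt} with $X=Y$,
$$
\sqrt M\,\big(e^{-v/2}\Re\av{\psi(Z)},\ e^{-v/2}\Im\av{\psi(Z)},\ -e^{-1/2}\Re\av{\psi(Y)}\big)
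\tod(\sigma_{1,n}B_1,\sigma_{2,n}B_2,\sigma_3B_3),
$$
where the covariances are read off from \eqref{e:reim} and \eqref{e:var}. It remains to show that the squared modulus in \eqref{e:expansion} is $o_\bbP(M^{-1/2})$. The same proposition gives $|\av{\psi(Y)}|^2=O_\bbP(1/M)$. For every $m$, \eqref{e:var} and the Cauchy--Schwarz inequality give
$$
\sqrt M\,\bbE\av Y^2\le\frac1{\sqrt M}\sum_{|k|<M}|\gamma(k)|
\le\frac{2m+1}{\sqrt M}+\Big(2\sum_{|k|>m}\gamma(k)^2\Big)^{1/2}.
$$
Letting $M\to\infty$ and then $m\to\infty$ shows that $\av Y^2=o_\bbP(M^{-1/2})$. This proves $(i.1)$.

Next, assume \eqref{e:rv}. Then $\gamma(k\pm n)\sim\gamma(k)$ by Theorem \ref{t:potter}, so $r(k)=o(\gamma(k))$. By \eqref{e:identity}, the autocovariances of $\psi(Z)$, $\chi(Y)$ and $\psi(Y)$ are $O(r(k)^2)$, $O(\gamma(k)^3)$ and $O(\gamma(k)^2)$, respectively. Lemma \ref{l:kernel} gives
$$
\av{\psi(Z)}=o_\bbP(\gamma(M)),\qquad\av{\chi(Y)}=o_\bbP(\gamma(M)),\qquad\av{\psi(Y)}=O_\bbP(\gamma(M)).
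$$
Also $\av Y=o_\bbP(1)$ by \eqref{e:var}, so the squared modulus in \eqref{e:expansion} equals $\av Y^2+o_\bbP(\gamma(M))$. Since $-2\psi(Y)=Y^2-1-2\chi(Y)$ and $1/M=o(\gamma(M))$, relation \eqref{e:expansion} becomes
\begin{equation}\label{e:reduction}
\widehat E_N(n)-\mu=e^{-1}\big(\av{Y^2}-\av Y^2-1\big)+o_\bbP(\gamma(M)).
\end{equation}
Now $(i.2)$ follows from Proposition \ref{p:variance}, because $\gamma(M)\sim L(M)M^{\alpha-2}$.

Finally, the imaginary part of \eqref{e:expansion} reads $\Im\widehat E_N(n)=e^{-v/2}\Im\av{\psi(Z)}+O_\bbP(1/M)$. If $r\in\ell^2$, Proposition \ref{p:clt} applies with $X=Z$. By \eqref{e:reim} and \eqref{e:var}, the limiting variance is $\sigma_{2,n}^2$. This proves $(ii)$. $\Box$

\begin{thebibliography}{99}\small

\bibitem{A} M.~A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \textit{Ann. Probab.}, 22:2242--2274, 1994.

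\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \textit{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BM} P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \textit{J. Multivariate Anal.}, 13:425--441, 1983.

\bibitem{Cur} J.~H. Curtiss. A note on the theory of moment generating functions. \textit{Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem{Cuz} J.~Cuzick. A central limit theorem for the number of zeros of a stationary Gaussian process. \textit{Ann. Probab.}, 4:547--556, 1976.

\bibitem{DT} H.~Dehling and M.~S. Taqqu. Bivariate symmetric statistics of long-range dependent observations. \textit{J. Statist. Plann. Inference}, 28:153--165, 1991.

\bibitem{DM} R.~L. Dobrushin and P.~Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \textit{Z. Wahrsch. Verw. Gebiete}, 50:27--52, 1979.

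\bibitem{HR} W.~Hoeffding and H.~Robbins. The central limit theorem for dependent random variables. \textit{Duke Math. J.}, 15:773--780, 1948.

\bibitem{H} J.~R.~M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \textit{J. Econometrics}, 73:261--284, 1996.

\bibitem{J} S.~Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{LRT} N.~N. Leonenko, M.~D. Ruiz-Medina, and M.~S. Taqqu. Rosenblatt distribution subordinated to Gaussian random fields with long-range dependence. arXiv:1501.02247.

\bibitem{MW} M.~Magdziarz and A.~Weron. Anomalous diffusion: testing ergodicity breaking in experimental data. \textit{Phys. Rev. E}, 84:051138, 2011.

\bibitem{Maj} P.~Major. \textit{Multiple Wiener--It\^o Integrals}. Lecture Notes in Mathematics 849. Springer, 1981.

\bibitem{Mal} T.~L. Malevich. Asymptotic normality of the number of crossings of level zero by a Gaussian process. \textit{Theory Probab. Appl.}, 14:287--295, 1969.

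\bibitem{NP} I.~Nourdin and G.~Peccati. \textit{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{PT} V.~Pipiras and M.~S. Taqqu. \textit{Long-Range Dependence and Self-Similarity}. Cambridge University Press, 2017.

\bibitem{R} M.~Rosenblatt. Independence and dependence. In \textit{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume 2, pages 431--443, 1961.

\bibitem{S} T.~C. Sun. Some further results on central limit theorems for non-linear functions of a normal stationary process. \textit{J. Math. Mech.}, 14:71--85, 1965.

\bibitem{T75} M.~S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \textit{Z. Wahrsch. Verw. Gebiete}, 31:287--302, 1975.

\bibitem{T79} M.~S. Taqqu. Convergence of integrated processes of arbitrary Hermite rank. \textit{Z. Wahrsch. Verw. Gebiete}, 50:53--83, 1979.

\bibitem{ZD} K.~Zhang and G.~Didier. Asymptotic theory for the detection of mixing in anomalous diffusion. arXiv:2007.14538. Statements and numbering refer to the version dated March 2021.

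\end{thebibliography}

\end{document}
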